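# Horizon-Free Primal-Dual Constrained Sampling under Exact Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing moment constraints on a diffusion model amounts to sampling an exponential tilt $\mu^\star$ whose parameters, the Lagrange multipliers, must be learned from samples. Since they are never learned exactly, one expects a long enough run to reveal the error. This work shows that it need not. It assumes *exact guidance*, that is, a sampler for each fixed multiplier, together with bounded, strictly feasible constraints with nonsingular covariance. It then gives a primal-dual scheme that uses one guided pass per sample, discards nothing, and whose infinite output stream can be coupled with an i.i.d. $\mu^\star$ sequence so that the two almost surely differ in finitely many places. For $m$ binding constraints with bounded sub-exponential norm, and given a constant-accuracy guess of the multipliers, a warm-up of $\Theta(m^2/\varepsilon^2)$ passes is necessary and sufficient in the worst case to bring the *entire infinite stream* within total variation $\varepsilon$ of i.i.d. $\mu^\star$. The method is an online Newton step from a random initial multiplier. Two further lower bounds show that a uniform warm-up requires a margin on the multipliers and that, in a Gaussian model, the phenomenon disappears whenever the guidance directions differ from those of Doob's $h$-transform.

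## 1 Introduction

Requirements such as class proportions, average brightness, or expected risk are properties of the distribution a generative model produces. Anonymous (2027) formalizes them by seeking the distribution $\mu^\star$ closest to a pretrained denoising diffusion model (DDM) that satisfies $m$ moment constraints. The solution is a Doob $h$-transform of the DDM whose guidance weights are the Lagrange multipliers $\lambda^\star$. The algorithm proposed there, PD-CDS, learns these weights while it samples, as do those of Chamon et al. (2024) and Hadou et al. (2026). The question behind these methods is what it costs not to know $\lambda^\star$.

Existing guarantees measure this cost through the dual gap or the law of a single output. The bound for PD-CDS, for instance, has a bias that remains even when its guidance and kernel errors vanish. Yet constraints on averages matter precisely when many samples are drawn, and then even ideal dual convergence appears insufficient. A multiplier that is estimated and then frozen is eventually exposed by the law of large numbers. A multiplier that keeps being updated has an error of order $k^{-1/2}$ at sample $k$. Comparing sample by sample, about $\sqrt n$ of the first $n$ outputs are then wrong, and the dual gaps add up to order $m\log n$.

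This work shows that, under exact guidance, these errors can be made to cancel in the joint law of the outputs. The key is an exact likelihood ratio for Newton-type dual ascent with a random initial multiplier (Sec. 3). For bounded, strictly feasible constraints with nonsingular covariance, it yields a stream that is an i.i.d. $\mu^\star$ sequence with finitely many entries changed (Thms. 4.1 and 4.4). When the constraints bind, have bounded sub-exponential norm, and a rough guess of $\lambda^\star$ is available, $O(m^2/\varepsilon^2)$ warm-up passes leave no test with advantage above $\varepsilon$, however many samples it sees (Thm. 4.3). This is optimal in both $m$ and $\varepsilon$ among schemes that release every pass after the warm-up (Thm. 5.1).

These results concern the cost of learning the multipliers, not the cost of guidance at a fixed multiplier. They do not analyze PD-CDS itself, whose guidance is approximate and whose multipliers move within a pass. Prop. 5.3 shows that the exactness assumption cannot simply be dropped.

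## 2 Preliminaries

### 2.1 The constrained diffusion problem

Let $\pi_0$ be the output law of a pretrained DDM. We use only that it is a probability measure on $\mathbb R^p$. For a measurable $g:\mathbb R^p\to\mathbb R^m$, let $\mu^\star$ solve

$$\min_\mu\ \mathrm{KL}(\mu\|\pi_0)\quad\text{subject to}\quad \mathbb E_\mu[g]\le 0. \tag{PI}$$

**Assumption 2.1.** We have $\|g\|\le G$ and $\mathrm{Cov}_{\pi_0}(g)\succ0$, and some $\mu$ with $\mathrm{KL}(\mu\|\pi_0)<\infty$ satisfies all constraints strictly.

For $\lambda\in\mathbb R^m$, define

$$\mu^\lambda(dx)=Z_\lambda^{-1}e^{-\lambda^\top g(x)}\pi_0(dx),\qquad d(\lambda)=-\log Z_\lambda .$$

Then $\nabla d(\lambda)=\mathbb E_{\mu^\lambda}[g]$ and $\nabla^2d(\lambda)=-\mathrm{Cov}_{\mu^\lambda}(g)\prec0$. By strong duality (Anonymous, 2027, Prop. 3.1), $\mu^\star=\mu^{\lambda^\star}$, where $\lambda^\star$ is the unique maximizer of $d$ on $\mathbb R^m_+$. It is characterized by

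$$\lambda^\star\ge0,\qquad \mathbb E_{\mu^{\lambda^\star}}[g]\le0,\qquad (\lambda^\star)^\top\mathbb E_{\mu^{\lambda^\star}}[g]=0. \tag{1}$$

We say that the constraints are *binding* if $\mathbb E_{\mu^\star}[g]=0$. Deleting the constraints outside $\mathcal I=\{i:\lambda_i^\star>0\}$ leaves $\mu^\star$ unchanged and makes the rest binding.

### 2.2 Guided passes

A *pass* at $\lambda\in\mathbb R^m$ returns a fresh sample from $\mu^\lambda$. This is what we mean by exact guidance, and it is our only access to $\pi_0$.

One run of the Doob-transformed reverse chain is a pass (Anonymous, 2027, Prop. 3.2). For any generative model, a pass can also be realized by accepting unguided samples with probability $e^{-\lambda^\top g(x)-G\|\lambda\|}$. The expected cost $e^{G\|\lambda\|}/Z_\lambda$ is continuous in $\lambda$, so as the multipliers converge it tends to the cost of the same sampler given $\lambda^\star$. If the $k$-th pass is only $\varepsilon_k$-accurate in total variation (TV), uniformly in $\lambda$, then the TV upper bounds in Thms. 4.3 and 4.4(a) increase by at most $\sum_k\varepsilon_k$.

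## 3 Constrained Sampling of a Stream

### 3.1 The streaming problem

A *scheme* chooses each multiplier as a function of the earlier passes and a private random seed. A scheme with *warm-up* $b$ discards its first $b$ passes and releases all later ones, in order, as $X_1,X_2,\dots$. Let $Q$ be the law of this infinite stream and let $P=(\mu^\star)^{\otimes\infty}$. The *error* of the scheme is $\mathrm{TV}(Q,P)$.

The error bounds the advantage of every test, including tests that know $\pi_0$, $\lambda^\star$, and the algorithm. It is a demanding criterion: a scheme that freezes its multiplier at any $\hat\lambda\ne\lambda^\star$ has error $1$.

### 3.2 A likelihood ratio for dual ascent

Suppose the constraints are binding. Write $\delta=\lambda-\lambda^\star$ and

$$\psi(\delta)=\log\mathbb E_{\mu^\star}\big[e^{-\delta^\top g}\big]=d(\lambda^\star)-d(\lambda),\qquad H=\mathbb E_{\mu^\star}[gg^\top].$$

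Thus $\psi$ is the dual gap and $d\mu^\lambda/d\mu^\star=e^{-\delta^\top g-\psi(\delta)}$. Given $S_0\succ0$ and $\lambda_1$, consider the recursion

$$X_k\sim\mu^{\lambda_k},\qquad g_k=g(X_k),\qquad S_k=S_{k-1}+g_kg_k^\top,\qquad \lambda_{k+1}=\lambda_k+S_k^{-1}g_k. \tag{2}$$

Let $Q_n$ be the law of $(X_1,\dots,X_n,\delta_{n+1})$ under (2). Let $P_n$ be the law under which $X_1,\dots,X_n$ are i.i.d. $\mu^\star$ and, given them, $\delta_{n+1}\sim\mathcal N(0,S_n^{-1})$. Denote the density of $\mathcal N(0,S^{-1})$ by $\varphi_S$.

**Proposition 3.1.** *Suppose Ass. 2.1 holds, the constraints are binding, $S_0$ is fixed, and $\delta_1$ has density $q$. With $a_k=g_k^\top S_k^{-1}g_k\in[0,1)$,*

$$L_n:=\log\frac{dQ_n}{dP_n}=\log\frac{q(\delta_1)}{\varphi_{S_0}(\delta_1)}+\sum_{k=1}^n\xi_k+\frac12\sum_{k=1}^n\big[a_k+\log(1-a_k)\big], \tag{3}$$

*where $\xi_k=\frac12(\delta_k^\top g_k)^2-\psi(\delta_k)$.*

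See App. C for a proof. The last sum in (3) is nonpositive. The two terms of $\xi_k$ both have conditional mean $\frac12\delta_k^\top H\delta_k$ up to third order. Hence each sample contributes $O(\|\delta_k\|^3)$ on average, whereas its dual gap is of order $\|\delta_k\|^2$. For errors of size $k^{-1/2}$, the former is summable and the latter is not.

Informally, an observer of the stream sees the increments of the multiplier but not its starting point. As the multiplier concentrates, its entropy passes into the samples, and this entropy offsets the dual gaps.

## 4 Horizon-Free Primal-Dual Sampling

> **Algorithm 1** (Dual Newton ascent from a random start)
>
> **Input:** a matrix $S_0\succ0$ and a random multiplier $\lambda_1$.
>
> For $k=1,2,\dots$:
> 1. Draw $X_k\sim\mu^{\lambda_k}$ and release it. ▷ Primal step
> 2. Set $S_k=S_{k-1}+g(X_k)g(X_k)^\top$ and $\lambda_{k+1}=\lambda_k+S_k^{-1}g(X_k)$. ▷ Dual step

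**Dual update.** Step 2 is the online Newton step of Hazan et al. (2007), with unit gain and no projection. It uses no derivatives of $g$ or of the DDM and has no step size to tune.

**Warm-up.** For quantitative bounds, (3) suggests making $\delta_1$ close in law to $\mathcal N(0,S_0^{-1})$. Given a guess $\lambda^0$, the following procedure does so with $3b$ passes.

- **(W1)** Draw $Y_1,\dots,Y_b$ at $\lambda^0$. Let $\lambda'$ minimize $\lambda\mapsto\sum_je^{(\lambda^0-\lambda)^\top g(Y_j)}$ over $\mathbb R^m$. If there is no unique minimizer, take $\lambda'=\lambda^0$.
- **(W2)** Draw $b$ samples at $\lambda'$ and let $\hat H$ be their average of $gg^\top$. If it is singular, take $\hat H=I$.
- **(W3)** Draw $b$ more samples at $\lambda'$ and let $\bar g$ be their average of $g$. With a fresh $Z\sim\mathcal N(0,I)$, set
$$\lambda_1=\lambda'+\hat H^{-1}\bar g+(b\hat H)^{-1/2}Z,\qquad S_0=b\hat H/2 .$$

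**Theoretical guarantees.** The first result needs no warm-up.

**Theorem 4.1.** *Suppose Ass. 2.1 holds and the constraints are binding. Run Alg. 1 with any fixed $S_0\succ0$.*

*(a) From any start, $\lambda_k\to\lambda^\star$ almost surely.*

*(b) If $\lambda_1$ has a density, then $Q\ll P$. Consequently, there is a coupling with an i.i.d. $\mu^\star$ sequence $(X_k^\star)$ such that, almost surely, $X_k=X^\star_k$ for all but finitely many $k$.*

*(c) For all but countably many deterministic starts, $Q\perp P$. Moreover, in the setting of (b), $\sum_k[d(\lambda^\star)-d(\lambda_k)]=\infty$ almost surely.*

Part (c) shows that the random start is essential and that (b) cannot be obtained by adding up dual gaps. For a rate, we measure the tails of $g$ on the scale of its covariance.

**Assumption 4.2.** For some $\kappa\ge1$, we have $\mathbb E_{\mu^\star}[e^{|v^\top g|/\kappa}]\le2$ whenever $v^\top Hv=1$.

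Such a $\kappa$ always exists under Ass. 2.1. It can be an absolute constant for every $m$, as in Thm. 5.1.

**Theorem 4.3.** *Suppose Ass. 2.1 and 4.2 hold, the constraints are binding, and $\|H^{1/2}(\lambda^0-\lambda^\star)\|\le1/(2\kappa)$. Then (W1)–(W3) followed by Alg. 1 gives*

$$\mathrm{TV}\big(\mathrm{Law}(X_1,X_2,\dots),\,(\mu^\star)^{\otimes\infty}\big)\le C_\kappa\frac{m}{\sqrt b},$$

*where $C_\kappa$ depends only on $\kappa$.*

The bound involves neither the number of released samples, nor the dimension $p$, nor the optimal value of (PI). We now return to general instances, for which neither $\mathcal I$ nor a guess $\lambda^0$ is given.

**Theorem 4.4.** *Suppose Ass. 2.1 holds and that $G$ and a bound $R\ge\|\lambda^\star\|$, $R>0$, are known.*

*(a) Suppose also that $\mathrm{Cov}_{\mu^\star}(g)\succeq\sigma I$, that $\lambda_i^\star\ge\gamma$ for $i\in\mathcal I$, and that the constraints in $\mathcal I$ satisfy Ass. 4.2, for known $\sigma,\gamma,\kappa>0$. Let $\rho=\min\{\gamma/2,1/(2\kappa G)\}$. For every $\varepsilon\in(0,1)$ there is a scheme with error at most $\varepsilon$ and warm-up*

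$$O_\kappa\!\left(\frac{|\mathcal I|^2}{\varepsilon^2}\right)+O\!\left(1+\frac{R^2G^2}{\sigma^2\rho^4}\log\frac2\varepsilon\right).$$

*(b) Without the additional assumptions of (a), there is a scheme that releases every pass and satisfies the conclusions of Thm. 4.1(b).*

Proofs are given in App. D.

## 5 Lower Bounds

**Length of the warm-up.** Step (W1) already learns the multipliers to accuracy of order $\sqrt{m/b}$, so one might hope that $m/\varepsilon^2$ passes suffice. They do not.

**Theorem 5.1.** *There is an absolute $c>0$ with the following property. For all $m,b\ge1$ there is a finite family of instances satisfying the hypotheses of Thm. 4.3, with $\kappa=2$ and common $g$ and $\lambda^0$, on which every scheme with warm-up $b$ has worst-case error at least $c\min\{1,m/\sqrt b\}$.*

Together with Thm. 4.3, this shows that for fixed $\kappa\ge2$ and $\varepsilon<c$ the optimal warm-up is $\Theta(m^2/\varepsilon^2)$.

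**The margin.** The dependence on $\gamma$ in Thm. 4.4(a) cannot be removed.

**Proposition 5.2.** *Let $g(x)=x$ on $\{\pm1\}$ and let $\pi_0(x)\propto e^{\theta x}$ with $\theta\in\{-\gamma,0,\gamma\}$. There is an absolute $c>0$ such that, if $0<\gamma\le c$, every scheme with warm-up $b\le c/\gamma^2$ has error at least $c$ on one of these three instances.*

**Inexact guidance.** Take linear constraints $g(x)=Ax$ and an affine denoiser. With its multiplier frozen, the Jacobian-free primal step of PD-CDS then outputs a sample of

$$\mathcal N(\theta-M\lambda,\Sigma) \tag{4}$$

for some matrix $M$. Exact guidance corresponds to $M=\Sigma A^\top$. Assume that $\Sigma\succ0$ and that $AM$ is invertible. Let $\nu_\theta$ be the member of (4) with $\mathbb E[g]=0$, that is, the perfectly tuned version of this sampler.

**Proposition 5.3.** *Let passes follow (4), with $A,M,\Sigma$ known and $\theta\in\mathbb R^p$ unknown. If $\mathrm{range}(M)=\mathrm{range}(\Sigma A^\top)$, then some scheme without warm-up has $Q\ll\nu_\theta^{\otimes\infty}$ for all $\theta$. Otherwise, every scheme with finite warm-up has $Q\perp\nu_\theta^{\otimes\infty}$ for Lebesgue-almost every $\theta$.*

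In this model, dual updates can absorb any invertible rescaling of the guidance weights, as Anonymous (2027) anticipated for scalar Jacobians. They cannot conceal a change in the guidance directions. Proofs are given in App. E.

## 6 Conclusion

Under exact guidance and the regularity conditions above, not knowing the Lagrange multipliers is a one-time cost. For binding constraints with bounded sub-exponential norm and a rough initial guess, that cost is $\Theta(m^2/\varepsilon^2)$ warm-up passes, regardless of how many samples follow. The optimal dependence on $\kappa$ and $\gamma$ remains open, as does the power of schemes that move the multiplier within a reverse pass.

## Appendix

## A Related work

**Distributionally constrained sampling.** Dual updates have been interleaved with Langevin dynamics (De Bortoli et al., 2019; Chamon et al., 2024) and with reverse diffusion (Hadou et al., 2026; Anonymous, 2027). These works allow inexact primal steps, which we do not, and they control the multipliers or single-sample laws. Smith et al. (2025) estimate the multipliers by the empirical dual used in (W1) and then freeze them. Jiang et al. (2026) match a target attribute distribution by selecting among model outputs. McNulty and Raban (2026) use feedback to balance samples from a known finite distribution while limiting their predictability. We know of no earlier horizon-free bound on the joint law of a one-pass-per-sample solver for (PI).

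**Guidance at fixed weights.** Zhu et al. (2026) approximate the Doob correction by simulation. Moitra et al. (2026) show that linear tilts are tractable given exact scores. General tilts can be intractable (Gupta et al., 2024).

**Origins of the argument.** The logarithmic cumulative cost of learning a parameter is classical (Lai and Robbins, 1979; Rissanen, 1984). For a Gaussian location family with known covariance, the cancellation we use is the independence of Helmert contrasts, or recursive residuals (Brown et al., 1975). Its continuous-time relatives are Lévy's noncanonical representation of Brownian motion (see Jeulin and Yor, 1990) and the transform of Khmaladze (1981). The entropy interpretation is that of bits-back coding (Hinton and van Camp, 1993). The quadratic potential and determinant identity in App. C come from the analysis of the online Newton step (Hazan et al., 2007). What is new here is that they give an exact likelihood ratio for tilts of an unknown, non-Gaussian measure, with no error term for estimating its covariance.

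The lower bounds use Assouad's method (Tsybakov, 2009), an obstruction in the spirit of Hirano and Porter (2012), and a countability argument from prequential statistics (Dawid, 1984).

## B Background and notation

Let $\mathcal F_k=\sigma(\lambda_1,X_1,\dots,X_k)$, so that $\delta_k$ and $S_{k-1}$ are $\mathcal F_{k-1}$-measurable. We write $\mathbb E_\delta$ for expectation under $\mu^{\lambda^\star+\delta}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use three published results.

- **(F1)** (Robbins and Siegmund, 1971.) Let $U_k,c_k,e_k\ge0$ be $\mathcal F_{k-1}$-measurable with $\mathbb E[U_{k+1}\mid\mathcal F_{k-1}]\le U_k+c_k-e_k$. Almost surely on $\{\sum c_k<\infty\}$, the sequence $U_k$ converges and $\sum e_k<\infty$.
- **(F2)** (Goldstein, 1979.) Two laws of $\mathbb R^p$-valued sequences that agree on the tail $\sigma$-field admit a coupling under which the sequences almost surely agree from some index on.
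- **(F3)** (Kabanov et al., 1977.) Let $Q,P$ be laws of sequences with equivalent finite-dimensional marginals. Let $h_k$ be the Hellinger distance between their conditional laws of $X_k$ given $X_1,\dots,X_{k-1}$. The restriction of $Q$ to $\{\sum h_k^2<\infty\}$ is absolutely continuous with respect to $P$, and its restriction to the complement is singular.

## C Proofs of Sec. 3

*Proof of Prop. 3.1.* With respect to $(\mu^\star)^{\otimes n}\otimes\mathrm{Leb}$, the tuple $(X_1,\dots,X_n,\delta_1)$ has density

$$q(\delta_1)\prod_{k=1}^n e^{-\delta_k^\top g_k-\psi(\delta_k)}. \tag{5}$$

For fixed outputs, $\delta_{n+1}=\delta_1+\sum_kS_k^{-1}g_k$ is a translate of $\delta_1$. Hence (5), read as a function of $(X_1,\dots,X_n,\delta_{n+1})$, is the density of $Q_n$. The density of $P_n$ is $\varphi_{S_n}(\delta_{n+1})$.

Set $\Phi_k=\delta_k^\top S_{k-1}\delta_k$. Expanding (2) and using the matrix determinant lemma gives

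$$\Phi_{k+1}-\Phi_k=(\delta_k^\top g_k)^2+2\delta_k^\top g_k+a_k,\qquad \frac{\det S_{k-1}}{\det S_k}=1-a_k. \tag{6}$$

Therefore

$$\log\frac{\varphi_{S_{k-1}}(\delta_k)}{\varphi_{S_k}(\delta_{k+1})}=\delta_k^\top g_k+\tfrac12(\delta_k^\top g_k)^2+\tfrac12\big[a_k+\log(1-a_k)\big].$$

Sum this over $k$ and add the logarithm of (5). The linear terms cancel, and (3) follows. ∎

## D Proofs of Sec. 4

### D.1 Proof of Theorem 4.1

The proof uses only that $g$ is bounded with nonsingular covariance and that $\nabla d(\lambda^\star)=0$. It does not use the sign of $\lambda^\star$.

**(a)** The function $\psi$ is strictly convex with minimum $\psi(0)=0$, so its sublevel sets are compact. Also $\nabla\psi(\delta)=-\mathbb E_\delta[g]$, $\|\nabla\psi\|\le G$, and $\nabla^2\psi\preceq G^2I$. By the Sherman–Morrison formula,

$$D_k:=S_{k-1}^{-1}-S_k^{-1}=\frac{S_k^{-1}g_kg_k^\top S_k^{-1}}{1-a_k}\succeq0,\qquad\text{so}\qquad \|S_k^{-1}g_k\|^2\le\operatorname{tr}D_k .$$

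Writing $S_k^{-1}=S_{k-1}^{-1}-D_k$ in the first-order term of Taylor's formula,

$$\psi(\delta_{k+1})\le\psi(\delta_k)+\nabla\psi(\delta_k)^\top S_{k-1}^{-1}g_k+\tfrac32G^2\operatorname{tr}D_k .$$

Thus $U_k=\psi(\delta_k)+\frac32G^2\operatorname{tr}S_{k-1}^{-1}$ satisfies

$$\mathbb E[U_{k+1}\mid\mathcal F_{k-1}]\le U_k-\frac{\|\nabla\psi(\delta_k)\|^2}{\|S_0\|+kG^2}. \tag{7}$$

The traces decrease, so (F1) shows that $\psi(\delta_k)$ converges and that $\liminf\|\nabla\psi(\delta_k)\|=0$. The sequence $\delta_k$ is therefore bounded and has a subsequence tending to the only stationary point, $0$. Hence $\psi(\delta_k)\to0$ and $\delta_k\to0$.

**(b)** By (a) and the strong law for bounded martingale differences, $S_k/k\to H$ almost surely. So $a_k\le G^2\|S_{k-1}^{-1}\|=O(1/k)$. Moreover,

$$\mathbb E_\delta\big[(\delta^\top g)^2+2\delta^\top g\big]=-\delta^\top H\delta+O(\|\delta\|^3),$$

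which is nonpositive at $\delta_k$ for all large $k$. By (6), we may apply (F1) to $k^{-1/6}\Phi_k$, with $c_k$ equal to the positive part of this expectation plus $k^{-1/6}G^2\|S_{k-1}^{-1}\|$. This gives $\Phi_k=O(k^{1/6})$. Hence $\|\delta_k\|^2=O(k^{-5/6})$ and $\sum\|\delta_k\|^3<\infty$ almost surely.

Given $\mathcal F_{k-1}$, the variable $\xi_k$ has mean $O(\|\delta_k\|^3)$ and variance at most $G^4\|\delta_k\|^4$. So $\sum\xi_k$ converges almost surely, and (3) gives $\sup_nL_n<\infty$ almost surely. For every event $E$ depending on finitely many outputs and every $t$,

$$Q(E)\le\Pr\big(\sup_nL_n>t\big)+e^tP(E).$$

This extends to all measurable $E$ by approximation in $(P+Q)$-measure. Taking $P(E)=0$ and letting $t\to\infty$ proves $Q\ll P$. By Kolmogorov's zero-one law, $Q$ and $P$ then agree on tail events, and (F2) provides the coupling.

**(c)** Started at a fixed $\lambda_1$, the stream almost surely satisfies $\sum_kS_k^{-1}g_k=\lambda^\star-\lambda_1$. The left side is a function of the outputs alone. These events are therefore disjoint for distinct $\lambda_1$, and only countably many have positive $P$-probability. For every other start, $Q\perp P$, and (F3) gives $\sum h_k^2=\infty$ almost surely. Since $h_k^2\le\mathrm{KL}(\mu^\star\|\mu^{\lambda_k})=\psi(\delta_k)$, the last claim follows by conditioning on $\lambda_1$. ∎

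### D.2 Preliminary lemmas

In App. D.2–D.3 we change variables by $g\mapsto H^{-1/2}g$ and $\lambda\mapsto H^{1/2}\lambda$, so that $H=I$. The procedure is equivariant in law under this change, except for the fallback in (W2), which occurs only on an event we discard. The constants $C$ and those in $O(\cdot)$ depend only on $\kappa$. We may assume $b\ge C_0m^2$ for any fixed $C_0(\kappa)$, since otherwise Thm. 4.3 is trivial. Put $r=1/(2\kappa)$ and $T=\mathbb E_0[g^{\otimes3}]$.

**Lemma D.1.** *For $\|\delta\|\le r$, unit $v$, and $2\le j\le8$, we have $\mathbb E_\delta|v^\top g|^j\le C$ and $\mathbb E_\delta\|g\|^j\le Cm^{j/2}$. Moreover,*

$$\|\mathbb E_\delta[g]+\delta\|\le C\|\delta\|^2,\qquad\|\mathbb E_\delta[gg^\top]-I\|\le C\|\delta\|,$$

$$\tfrac12\mathbb E_\delta(\delta^\top g)^2-\psi(\delta)=-\tfrac13T(\delta,\delta,\delta)+O(\|\delta\|^4).$$

*Proof.* We have $\psi\ge0$ and $\mathbb E_0e^{2|\delta^\top g|}\le2$. By Cauchy–Schwarz,

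$$\mathbb E_\delta|f|\le\mathbb E_0\big[|f|e^{|\delta^\top g|}\big]\le(2\,\mathbb E_0f^2)^{1/2}.$$

With Ass. 4.2 this gives the directional moments, and Minkowski's inequality gives those of $\|g\|$. The same estimate controls the remainders when $e^{-\delta^\top g}$ is expanded under $\mathbb E_0$. In particular,

$$\psi(\delta)=\tfrac12\|\delta\|^2-\tfrac16T(\delta,\delta,\delta)+O(\|\delta\|^4),\qquad \mathbb E_\delta(\delta^\top g)^2=\|\delta\|^2-T(\delta,\delta,\delta)+O(\|\delta\|^4).$$

Likewise $\mathbb E_\delta[v^\top g]=-v^\top\delta+O(\|\delta\|^2)$ and $\mathbb E_\delta(v^\top g)^2=1+O(\|\delta\|)$. ∎

**Lemma D.2.** *Let $W$ be a symmetric 3-tensor on $\mathbb R^m$ with $|W(u,v,w)|\le1$ for unit $u,v,w$. Then $\|W\|_F\le m$. For $\delta\sim\mathcal N(0,\Gamma)$, we have $\mathbb E|W(\delta,\delta,\delta)|\le4m\|\Gamma\|^{3/2}$.*

*Proof.* Each of the $m$ slices $W(e_i,\cdot,\cdot)$ has operator norm at most $1$, hence squared Frobenius norm at most $m$. The vector $w=\sum_jW(\cdot,e_j,e_j)$ has norm at most $m$. For a standard Gaussian $Z$, Wick's formula gives $\mathbb E\,W(Z,Z,Z)^2=6\|W\|_F^2+9\|w\|^2\le15m^2$. Apply this to $W$ composed with $(\Gamma/\|\Gamma\|)^{1/2}$ in each argument. ∎

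**Lemma D.3.** *Let $V_1,\dots,V_b$ be i.i.d. centered vectors in $\mathbb R^m$, let $Z\sim\mathcal N(0,I)$ be independent of them, and let $v\in\mathbb R^m$. The TV distance from the law of $v+b^{-1/2}\sum V_j+Z$ to $\mathcal N(0,2I)$ is at most an absolute constant times*

$$\|v\|+\|\mathrm{Cov}(V_1)-I\|_F+\frac{\|\mathbb E V_1^{\otimes3}\|_F}{\sqrt b}+\frac{\mathbb E\|V_1\|^4+m^2}{b}.$$

*Proof.* For measurable $0\le f\le1$, let $\bar f(x)=\mathbb Ef(x+Z)$. For a symmetric $j$-tensor $W$, differentiating the Gaussian kernel gives

$$|\langle W,\nabla^j\bar f(x)\rangle|=\big|\mathbb E\big[f(x+Z)\langle W,\mathrm{He}_j(Z)\rangle\big]\big|\le\sqrt{j!}\,\|W\|_F,$$

where $\mathrm{He}_j$ is the Hermite tensor. Removing $v$ therefore changes the expectation of $f$ by at most $\|v\|$. Following Lindeberg, replace the $V_j$ by standard Gaussians one at a time, expanding $\bar f$ to third order with a fourth-order remainder. Each of the $b$ replacements costs at most a constant times

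$$b^{-1}\|\mathrm{Cov}(V_1)-I\|_F+b^{-3/2}\|\mathbb EV_1^{\otimes3}\|_F+b^{-2}\big(\mathbb E\|V_1\|^4+m^2\big).\qquad∎$$

### D.3 Proof of Theorem 4.3

We first treat an ideal initialization. No convergence analysis of the algorithm is needed: while the likelihood ratio is bounded, the moments of $\delta_k$ can be computed under the reference law.

**Lemma D.4.** *Let $S_0\succeq(b/4)I$ be fixed and $\delta_1\sim\mathcal N(0,S_0^{-1})$. Then $\mathrm{TV}(Q,P)\le Cm/\sqrt b$. For every $t>0$,*

$$\Pr\big(\sup_k\|\delta_k\|>t\big)\le C\frac m{\sqrt b}+C\frac{m^2}{bt^4}. \tag{8}$$

*Proof.* **Step 1: reference moments.** Under $P$, Chebyshev's inequality in Frobenius norm shows that a block of $\ell=\lceil Cm^2\rceil$ samples has $\sum g_jg_j^\top\succeq(\ell/2)I$ with probability at least $1/2$. We may assume $b\ge\ell$. Then $S_k\succeq\frac\ell4(1+B)I$, where $B$ stochastically dominates $\mathrm{Bin}(\lfloor k/\ell\rfloor,\frac12)$. For $B\sim\mathrm{Bin}(N,\frac12)$,

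$$\mathbb E(1+B)^{-2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac8{(N+1)^2}.$$

Combined with $S_k\succeq(b/4)I$, this gives $\mathbb E_P\|S_k^{-1}\|^2\le C(b+k)^{-2}$. Under $P_{k-1}$, the vector $\delta_k$ is conditionally $\mathcal N(0,S_{k-1}^{-1})$. By Lemmas D.1 and D.2,

$$\mathbb E_{P_{k-1}}\|\delta_k\|^4\le\frac{Cm^2}{(b+k)^2},\qquad \mathbb E_{P_{k-1}}|T(\delta_k,\delta_k,\delta_k)|\le\frac{Cm}{(b+k)^{3/2}}. \tag{9}$$

**Step 2: change of measure.** Let $M_n=\sum_{k\le n}\xi_k$, with $M_0=0$. The first term of (3) vanishes, so $L_n\le M_n$. Hence, for every $f\ge0$, the algorithm satisfies

$$\mathbb E\big[f(\delta_k)\mathbf 1\{M_{k-1}\le1\}\big]\le e\,\mathbb E_{P_{k-1}}f(\delta_k). \tag{10}$$

Let $J_k=\mathbf 1\{M_{k-1}\le1,\ \|\delta_k\|\le r\}$, which is $\mathcal F_{k-1}$-measurable, and let $M_n'=\sum_{k\le n}J_k\xi_k$. On $\{J_k=1\}$, Lemma D.1 gives

$$\big|\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big|\le|T(\delta_k,\delta_k,\delta_k)|+C\|\delta_k\|^4,\qquad\mathrm{Var}(\xi_k\mid\mathcal F_{k-1})\le C\|\delta_k\|^4.$$

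Split $M'$ into its compensator and a martingale. By (9), (10), and Doob's $L^2$ inequality,

$$\mathbb E\sup_n|M'_n|\le C\sum_k\left[\frac{m}{(b+k)^{3/2}}+\frac{m^2}{(b+k)^2}\right]+C\left(\sum_k\frac{m^2}{(b+k)^2}\right)^{1/2}\le C\frac m{\sqrt b}.$$

Let $E_t$ be the event that $M_{k-1}\le1$ and $\|\delta_k\|>t$ for some $k$. By (9), (10), and a union bound, $\Pr(E_t)\le Cm^2/(bt^4)$.

**Step 3: conclusion.** Suppose that $E_r$ fails and $\sup_n|M_n'|\le1$. By induction on $k$, we then have $J_k=1$ and $M_k=M'_k$ for all $k$. Therefore, for every $n$,

$$\mathrm{TV}(Q_n,P_n)=\mathbb E(1-e^{-L_n})_+\le\Pr(E_r)+\mathbb E\min\{1,\sup_j|M_j'|\}\le C\frac m{\sqrt b}.$$

Marginalizing and letting $n\to\infty$ bounds $\mathrm{TV}(Q,P)$. On the same good event, $\sup_k\|\delta_k\|>t$ implies $E_t$, which proves (8). ∎

**Lemma D.5.** *Let $\delta'=\lambda'-\lambda^\star$ be the error after (W1). There is an event $E$ with $\Pr(E^c)\le Cm^2/b$ such that $\|\delta'\|\le r$ on $E$ and $\mathbb E[\|\delta'\|^2\mathbf 1_E]\le Cm/b$.*

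*Proof.* Let $w=d\mu^\star/d\mu^{\lambda^0}$. Up to a constant factor, (W1) minimizes the convex function

$$F(\delta)=\frac1b\sum_jw(Y_j)e^{-\delta^\top g(Y_j)}.$$

Since $\|\lambda^0-\lambda^\star\|\le r$, for $f\ge0$ we have $\mathbb E_{\mu^{\lambda^0}}[w^2f]=\mathbb E_0[wf]\le C(\mathbb E_0f^2)^{1/2}$. Hence $u=\nabla F(0)$ has mean zero and $\mathbb E\|u\|^2\le Cm/b$.

By Cauchy–Schwarz and Markov's inequality, we can choose $K=C\sqrt m\ge1/r$ with $\mathbb E_0[gg^\top\mathbf 1\{\|g\|>K\}]\preceq I/4$. Let

$$\Gamma=\frac1b\sum_jw(Y_j)\,g(Y_j)g(Y_j)^\top\mathbf 1\{\|g(Y_j)\|\le K\}.$$

Then $\mathbb E\Gamma\succeq\frac34I$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le Cm^2/b$. So $E=\{\Gamma\succeq I/2,\ \|u\|<1/(6K)\}$ has the stated probability.

We have $e^{-s}\ge1-s+\frac13s^2\mathbf 1\{|s|\le1\}$. On $E$, it follows that

$$F(\delta)-F(0)\ge-\|u\|\|\delta\|+\tfrac16\|\delta\|^2\qquad\text{for }\|\delta\|\le1/K.$$

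The right side is positive on the boundary of this ball, and $F$ is strictly convex on $E$. So the unique minimizer satisfies $\|\delta'\|\le6\|u\|<r$. ∎

*Proof of Thm. 4.3.* Condition on (W1) and assume that $E$ holds. Lemma D.1 gives

$$\mathbb E\|\hat H-I\|_F\le C\Big(\frac m{\sqrt b}+\sqrt m\,\|\delta'\|\Big),\qquad \mathbb E\|(\hat H-\mathbb E\hat H)\delta'\|^2\le\frac{\mathbb E_{\delta'}[\|g\|^2(g^\top\delta')^2]}b\le\frac{Cm\|\delta'\|^2}b. \tag{11}$$

Let $E'=\{\|\hat H-I\|_F\le1/2\}$, whose complement has probability at most $2\mathbb E\|\hat H-I\|_F$. On $E'$ we have $S_0\succeq(b/4)I$. If $Y'_1,\dots,Y'_b$ are the samples of (W3), then

$$(b\hat H)^{1/2}\delta_1=v+\frac1{\sqrt b}\sum_jV_j+Z,$$

where

$$v=\sqrt b\,\hat H^{-1/2}\big(\hat H\delta'+\mathbb E_{\delta'}[g]\big),\qquad V_j=\hat H^{-1/2}\big(g(Y_j')-\mathbb E_{\delta'}[g]\big).$$

The ideal law $\mathcal N(0,S_0^{-1})$ for $\delta_1$ corresponds to $\mathcal N(0,2I)$ for this vector. By (11) and Lemma D.1,

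$$\mathbb E[\|v\|\mathbf 1_{E'}]\le C\big(\sqrt m\,\|\delta'\|+\sqrt b\,\|\delta'\|^2\big).$$

Given $\hat H$, on $E'$, Lemmas D.1 and D.2 also give

$$\|\mathrm{Cov}(V_1)-I\|_F\le C\big(\|\hat H-I\|_F+\sqrt m\,\|\delta'\|\big),\qquad\|\mathbb EV_1^{\otimes3}\|_F\le Cm,\qquad\mathbb E\|V_1\|^4\le Cm^2.$$

Apply Lemma D.3 conditionally on (W1) and (W2), then average using Lemma D.5. This yields

$$\Pr\big((E\cap E')^c\big)+\mathbb E\Big[\mathbf 1_{E\cap E'}\,\mathrm{TV}\big(\mathrm{Law}(\delta_1\mid\text{W1, W2}),\,\mathcal N(0,S_0^{-1})\big)\Big]\le C\frac m{\sqrt b}.$$

Given $S_0$, the run of Alg. 1 depends on the warm-up only through $\delta_1$. The theorem follows from Lemma D.4 and the triangle inequality. For the same reason, (8) also holds after (W1)–(W3). ∎

### D.4 Proof of Theorem 4.4

**Coarse phase.** Run $N$ steps of projected stochastic dual ascent on $\{\lambda\ge0:\|\lambda\|\le R\}$, starting at $0$ with step size $R/(G\sqrt N)$. Let $\bar\lambda$ be the average iterate. Nonexpansiveness of the projection gives $\sum_kg_k^\top(\lambda^\star-\lambda_k)\le RG\sqrt N$. The martingale differences $(\nabla d(\lambda_k)-g_k)^\top(\lambda^\star-\lambda_k)$ are bounded by $4RG$. By concavity and Azuma's inequality, with probability at least $1-\eta$,

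$$d(\lambda^\star)-d(\bar\lambda)\le\frac{RG}{\sqrt N}\Big(1+4\sqrt{2\log(1/\eta)}\Big). \tag{12}$$

Let $\sigma>0$ satisfy $\mathrm{Cov}_{\mu^\star}(g)\succeq\sigma I$. If $\|\lambda-\lambda^\star\|\le1/(2G)$, then $d\mu^\lambda/d\mu^\star\ge1/e$, so $-\nabla^2d(\lambda)\succeq(\sigma/e)I$. By (1) and concavity along segments, for $s\le1/(2G)$,

$$\lambda\ge0,\ \ \|\lambda-\lambda^\star\|\ge s\quad\Longrightarrow\quad d(\lambda^\star)-d(\lambda)\ge\frac{\sigma s^2}{2e}. \tag{13}$$

**(a)** Take $\eta=\varepsilon/2$ and $N=O(1+R^2G^2\sigma^{-2}\rho^{-4}\log(2/\varepsilon))$, so that (12) and (13) give $\|\bar\lambda-\lambda^\star\|<\rho$. Then $\{i:\bar\lambda_i>\gamma/2\}=\mathcal I$. Since $G\rho\le1/(2\kappa)$, the restriction of $\bar\lambda$ to $\mathcal I$ is a valid guess $\lambda^0$. Apply Thm. 4.3 to the constraints in $\mathcal I$ with error $\varepsilon/2$, holding the other multipliers at zero. If no constraint is selected, release unguided passes.

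**(b)** Run independent rounds $j=1,2,\dots$ and release every pass. Round $j$ runs the coarse phase with $N=j$ and selects $\mathcal I_j=\{i:\bar\lambda_i>j^{-1/8}\}$. On these constraints it runs (W1)–(W3) from $\bar\lambda$ with $b=j$, followed by Alg. 1. The round is abandoned at the first step $k$ of Alg. 1 at which

$$\lambda_k\notin\{\lambda\ge0:\|\lambda\|\le R+1\}\qquad\text{or}\qquad\max_{i\le m}\sum_{l\le k}g_i(X_l)>jk^{2/3}.$$

*Some round lasts forever.* By (12) and (13), with probability tending to $1$ we have $\mathcal I_j=\mathcal I$ and a valid guess. Then (8) shows that the first test is triggered with probability tending to $0$. Under $P$, we have $\sup_kk^{-2/3}\sum_{l\le k}g_i(X_l)<\infty$ almost surely. By Thm. 4.3, the second test is therefore also triggered with probability tending to $0$. So almost surely some round is never abandoned.

*A round that lasts forever has the right target.* Condition on everything before the draw of $Z$ in a given round, and suppose the round then has positive probability of lasting forever. Inequality (7) holds with $\psi$ replaced by $-d$, restricted to the coordinates in $\mathcal I_j$. The process stopped at abandonment is bounded below, given $\lambda_1$. By (F1), the restricted gradient tends to zero along a bounded subsequence, so the restricted dual has a stationary point $\lambda^\circ$.

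App. D.1 now applies with $\lambda^\circ$ in place of $\lambda^\star$. Thus the uninterrupted run has $\lambda_k\to\lambda^\circ$, and its law is absolutely continuous with respect to $(\mu^{\lambda^\circ})^{\otimes\infty}$. If $\mathcal I_j$ is empty, this holds trivially with $\lambda^\circ=0$. Surviving the first test forces $\lambda^\circ\ge0$. Surviving the second forces $\mathbb E_{\mu^{\lambda^\circ}}[g]\le0$, by the martingale strong law. So $\lambda^\circ$ satisfies (1) and equals $\lambda^\star$.

*Conclusion.* Let $E$ be $P$-null. The law of the first $n$ outputs is absolutely continuous with respect to $(\mu^\star)^{\otimes n}$. By Fubini's theorem, the section of $E$ at those outputs is almost surely $P$-null. Sum over the index of the final round and over the number $n$ of passes preceding its run of Alg. 1. This gives $Q(E)=0$. The coupling follows as in App. D.1. ∎

## E Proofs of Sec. 5

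### E.1 Proof of Theorem 5.1

A scheme can ignore warm-up passes, so we may assume $b\ge m^2$.

**Instances.** Let $\nu$ put mass $1/2$ at $0\in\mathbb R^m$ and spread mass $1/2$ uniformly on $\{\pm1\}^m$. Let $g(x)=x$ on this set and $a=1/(4\sqrt b)$. For $\theta\in\{1-a,1+a\}^m$, take $\pi_0\propto e^{\theta^\top x}\nu$. By (1), $\lambda^\star=\theta$ and $\mu^\star=\nu$. The constraints are binding, $H=I/2$, and the point mass at $(-1,\dots,-1)$ is strictly feasible. For $\|v\|^2=2$,

$$\mathbb E_\nu e^{|v^\top x|/2}\le\tfrac12+e^{1/4}<2,$$

so $\kappa=2$ is admissible. The guess $\lambda^0=(1,\dots,1)$ is valid because $a\sqrt{m/2}\le1/4$.

**The multiplier must err.** Draw $\theta$ uniformly. For the $k$-th released pass, $k\le b$, let $N_k$ count the coordinates in which $\lambda_{k,i}-1$ and $\theta_i-1$ have different signs, counting zero as positive. Then $\|\delta_k\|^2\ge a^2N_k$.

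Under every tilt, each coordinate of $g$ has variance at most $1$. So flipping one coordinate of $\theta$ changes the law of a pass by at most $2a^2$ in KL, and the law of $2b$ adaptive passes by at most $1/4$. By Pinsker's inequality, each sign is wrong with probability at least $1/4$. Hence $\mathbb EN_k\ge m/4$.

**Every error has the same visible effect.** With $\Pi_k=\prod_i\cosh\delta_{k,i}\ge1+a^2N_k/2$,

$$\Pr(X_k\ne0\mid\theta,\text{past},\lambda_k)=\frac{\Pi_k}{1+\Pi_k}\ge\frac12+\frac{a^2N_k}9 .$$

Realize the events $\{X_k\ne0\}$ by comparing these probabilities with i.i.d. uniforms $U_k$. The number of nonzero outputs among the first $b$ is then at least $B+D$, where

$$B=\#\{k:U_k\le\tfrac12\},\qquad D=\#\{k:\tfrac12<U_k\le\tfrac12+a^2N_k/9\}.$$

Under $P$, this count has the law of $B\sim\mathrm{Bin}(b,\frac12)$. We have $\mathbb ED\ge m/576$. Also $\mathbb ED^2\le m^2$, since $D$ is bounded by a binomial variable with mean $m/144$.

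**The test.** Let $K=2000$. Let $f$ rise linearly from $0$ to $1$ on $[b/2-2K\sqrt b,\ b/2+2K\sqrt b]$ and be constant on either side. The event $E=\{|B-b/2|\le K\sqrt b,\ D\le K\sqrt b\}$ fails with probability at most $2/K^2$. By monotonicity of $f$ and Cauchy–Schwarz,

$$\mathbb Ef(B+D)-\mathbb Ef(B)\ge\frac{\mathbb E[D\mathbf 1_E]}{4K\sqrt b}\ge\frac{m}{4K\sqrt b}\Big(\frac1{576}-\frac{\sqrt2}K\Big)\ge c\frac m{\sqrt b}.$$

The error averaged over $\theta$ is at least this quantity. ∎

### E.2 Proof of Proposition 5.2

Let $Q_\theta$ be the law of the seed and the first $N=b+n$ passes, and let $\ell_\pm=dQ_{\pm\gamma}/dQ_0$. Since $(\log\cosh)''\le1$,

$$\ell_+\ell_-=\prod_{k=1}^N\frac{\cosh^2\lambda_k}{\cosh(\lambda_k-\gamma)\cosh(\lambda_k+\gamma)}\ge e^{-N\gamma^2}.$$

Hence $\ell_++\ell_-\ge2-N\gamma^2$, and for every event $E$,

$$Q_\gamma(E)+Q_{-\gamma}(E)\ge2Q_0(E)-N\gamma^2 .$$

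The target is a fair coin for $\theta\in\{0,\gamma\}$ and a coin with mean $-\tanh\gamma$ for $\theta=-\gamma$. When $n\gamma^2\le1$, the laws of $n$ tosses of these two coins are at TV distance at least $c_1\gamma\sqrt n$, for an absolute $c_1\in(0,1]$. Let $E$ be an event on the released samples that attains this distance and is more likely under the fair coin. If all three errors are at most $\varepsilon$, then

$$4\varepsilon\ge c_1\gamma\sqrt n-(b+n)\gamma^2 .$$

For $\gamma\le c_1/4$, choose $n$ with $\gamma\sqrt n\in[c_1/4,c_1/2]$. If $b\gamma^2\le c_1^2/16$, the right side is at least $c_1^2/8$. ∎

### E.3 Proof of Proposition 5.3

After invertible linear changes of $x$, $\lambda$, and $g$, we may take $\Sigma=I$, $M=(I,0)^\top$, and $A=(I,F)$. The range condition becomes $F=0$. A pass returns

$$X'=\theta'-\lambda+\zeta',\qquad X''=\theta''+\zeta'',$$

with standard Gaussian noise. The law $\nu_\theta$ has mean $(-F\theta'',\theta'')$.

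**Case $F=0$.** Take $\lambda_1\sim\mathcal N(0,I)$ and $\lambda_{k+1}=\lambda_k+X_k'/(k+1)$. Replacing the initial law by $\mathcal N(\theta',I)$ changes $Q$ to an equivalent law. After this replacement, $\lambda_k-\theta'$ is the average of the i.i.d. vectors $\lambda_1-\theta',\zeta_1',\dots,\zeta'_{k-1}$. The $X_k'$ are then Helmert contrasts, independent with laws $\mathcal N(0,(1+1/k)I)$. Thus $h_k^2=O(k^{-2})$, and (F3) gives absolute continuity.

**Case $F\ne0$.** Choose unit vectors $u,w$ and $s>0$ with $F^\top u=sw$. Fix all components of $\theta$ except $t=w^\top\theta''$. The variables $z_k=w^\top X_k''$ are i.i.d. $\mathcal N(t,1)$, and under $\nu_\theta$ we have $u^\top X'\sim\mathcal N(-st,1)$.

The laws of the warm-up transcript are equivalent for all $t$. We may therefore replace the transcript by one drawn at $t=0$ and regard it as part of the seed. The likelihood of the seed and the first $k-1$ outputs then depends on $t$ only through $\prod_{j<k} e^{-(z_j-t)^2/2}$, a factor that does not involve the seed. Hence the conditional law $K_k$ of $u^\top X_k'$ given the earlier outputs does not depend on $t$.

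Let $\hat t_k$ be a rational number that minimizes, to within $2^{-k}$, the Hellinger distance between $K_k$ and $\mathcal N(-s\hat t_k,1)$. Let $\hat Q$ be the law of the stream when each $z_k$ is drawn from $\mathcal N(\hat t_k,1)$ instead. This law does not depend on $t$.

Suppose that $Q$ is not singular with respect to $\nu_\theta^{\otimes\infty}$. By (F3) and the triangle inequality, $\sum_k(\hat t_k-t)^2<\infty$ with positive $Q$-probability. The conditional laws of $Q$ and $\hat Q$ differ only in $z_k$. So by (F3) again, the restriction of $Q$ to this event is absolutely continuous with respect to $\hat Q$. Consequently,

$$\hat Q\Big(\frac1n\sum_{k\le n}z_k\to t\Big)>0.$$

These events are disjoint for distinct $t$, so this can hold for only countably many $t$. Fubini's theorem completes the proof. ∎
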